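# A Short Proof of the Mistake Bound for Ultraconservative Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of Crammer and Singer's theorem that every additive ultraconservative multiclass algorithm makes at most $2R^2/\gamma^2$ mistakes on a sequence of radius $R$ and margin $\gamma$. We start by viewing each updated matrix as an average of matrices in which only two prototypes have changed. One expansion of a square places all of these in a smaller ball around a fixed separator, and the theorem follows because a ball is convex. The ingredients are classical. Used in this order, they remove every estimate that involves the coefficients of the update. We then apply the same argument to non-separable sequences, and we end with short proofs of bounds for MIRA.

## 1. Introduction

Crammer and Singer (2003) extended the Perceptron to a family of online algorithms for problems with $k$ labels. These algorithms keep a prototype vector for each label. After an error, the instance is added to the correct prototype and subtracted, in arbitrary proportions, from the prototypes that scored at least as high. The main theorem about the family, Theorem 3 of their paper, is a mistake bound that holds however the proportions are chosen.

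Much of the work in the existing proofs goes into carrying these proportions through several estimates. In this paper we avoid that work. We measure progress so that the matrices which make enough progress form a ball. It is then sufficient to check the extreme updates, each of which changes just two prototypes. We obtain the theorem for the entire family, with its original hypotheses and constant, and without using any earlier mistake bound or lemma.

Section 2 fixes notation. In Section 3 we describe the family, prove the theorem, and compare the proof with earlier ones. In Section 4 we turn to MIRA, the norm-optimized variant. Proofs of the supplementary results appear in Appendix A, and the main theorem does not depend on them.

**Related Work** The usual analysis of the Perceptron is due to Block (1962) and Novikoff (1962); see Mohri and Rostamizadeh (2013) for a compact account. It bounds the norm of the weight vector from above, bounds its inner product with a separator from below, and joins the two bounds by the Cauchy–Schwarz inequality. Crammer and Singer follow this plan, as do the later multiclass analyses of Beygelzimer et al. (2019) and Rachkovskij et al. (2026).

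A second classical analysis follows the distance to a suitably scaled separator. It goes back to Ridgway (1962), appears in Block and Levin (1970) and in Duda and Hart (1973), and was recently extended to convex inequalities by Bauschke and Tung (2026). Our measure of progress and its scaling come from this argument. The two-row matrices we use are those of Kesler's construction (see Duda and Hart, 1973).

Averaging steps that each approach a feasible point is also an old idea, standard in projection methods (see Bauschke and Borwein, 1996). In learning, the closest works are those of Amit, Shalev-Shwartz, and Singer (2008) and of Dror and Reichart (2016). The former analyze averages of single-constraint updates through the growth of a dual objective. The latter analyze convex combinations of Perceptron updates by inserting Jensen's inequality into the Block–Novikoff argument. Our contribution is to combine the distance argument with averaging so that neither a dual problem nor a two-sided estimate is needed.

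## 2. Preliminaries

An example is a pair $(\bar x,y)$ with $\bar x\in\mathbb R^n$ and $y\in\{1,\dots,k\}$, where $k\ge2$. A matrix $\mathbf M\in\mathbb R^{k\times n}$ with rows $\bar M_1,\dots,\bar M_k$ predicts a label $r$ that maximizes $\bar M_r\cdot\bar x$, with ties broken arbitrarily. We write $\mathbf A\cdot\mathbf B=\sum_r\bar A_r\cdot\bar B_r$ and $\|\mathbf A\|^2=\mathbf A\cdot\mathbf A$.

The *margin* of $\mathbf M$ on $(\bar x,y)$ is $\bar M_y\cdot\bar x-\max_{r\ne y}\bar M_r\cdot\bar x$, and its *error-set* is

$$E=\{r\ne y:\ \bar M_r\cdot\bar x\ge\bar M_y\cdot\bar x\}.$$

A wrong prediction forces $E\neq\emptyset$, so it suffices to count the rounds with a nonempty error-set.

For the current example and a label $r\ne y$, let $\mathbf Z^{(r)}$ be the matrix with $\bar x$ in row $y$, $-\bar x$ in row $r$, and zeros elsewhere. By definition, for every matrix $\mathbf A$,

$$\mathbf A\cdot\mathbf Z^{(r)}=\bar A_y\cdot\bar x-\bar A_r\cdot\bar x,\qquad \|\mathbf Z^{(r)}\|^2=2\|\bar x\|^2. \tag{1}$$

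## 3. A Mistake Bound for the Additive Family

Figure 1 describes the family. The coefficients may be chosen in any way, and differently on each round.

> **Initialize:** $\mathbf M=0$.
>
> **Loop:** For each example $(\bar x,y)$ in turn:
>
> - Predict with $\mathbf M$, observe $y$, and form the error-set $E$.
> - If $E\ne\emptyset$, pick $\tau_1,\dots,\tau_k$ such that
>   1. $\tau_y=1$ and $\sum_r\tau_r=0$,
>   2. $\tau_r\le0$ for $r\in E$, and $\tau_r=0$ for $r\notin E\cup\{y\}$,
>
>   and replace each row $\bar M_r$ by $\bar M_r+\tau_r\bar x$.

*Figure 1: The additive ultraconservative algorithms of Crammer and Singer (2003).*

Geometrically, the permitted new matrices fill the simplex with vertices $\mathbf M+\mathbf Z^{(r)}$, $r\in E$. For instance, Crammer and Singer's *max-score* update selects a vertex, and their *uniform* update selects the centroid.

### 3.1 Analysis

We now state and prove the main theorem.

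**Theorem 1 (Crammer and Singer, 2003, Theorem 3)** *Let $(\bar x^1,y^1),\dots,(\bar x^T,y^T)$ be a sequence of examples and let $R=\max_t\|\bar x^t\|$. Suppose that a matrix $\mathbf M^*$ with $\|\mathbf M^*\|=1$ has margin at least $\gamma>0$ on every example. Then each algorithm of Figure 1 makes at most $2R^2/\gamma^2$ updates, and hence at most that many mistakes.*

**Proof** Put $\mathbf U=(2R^2/\gamma)\,\mathbf M^*$, which has margin at least $2R^2$ on every example. Here $R>0$ because $\gamma>0$.

Consider an update of $\mathbf M$ and a label $r\in E$. By Equation (1),

$$\|\mathbf M+\mathbf Z^{(r)}-\mathbf U\|^2-\|\mathbf M-\mathbf U\|^2
=2\underbrace{\mathbf M\cdot\mathbf Z^{(r)}}_{\le\,0}\;-\;2\underbrace{\mathbf U\cdot\mathbf Z^{(r)}}_{\ge\,2R^2}\;+\;\underbrace{\|\mathbf Z^{(r)}\|^2}_{\le\,2R^2}\;\le\;-2R^2. \tag{2}$$

Thus all the matrices $\mathbf M+\mathbf Z^{(r)}$, $r\in E$, lie in the closed ball around $\mathbf U$ of squared radius $\|\mathbf M-\mathbf U\|^2-2R^2$. The new matrix is $\sum_{r\in E}(-\tau_r)(\mathbf M+\mathbf Z^{(r)})$. Its weights $-\tau_r$ are nonnegative and sum to one, so it lies in the same ball.

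The squared distance to $\mathbf U$ therefore drops by at least $2R^2$ at each update. It starts at $4R^4/\gamma^2$ and is never negative, so there are at most $2R^2/\gamma^2$ updates. ∎

The same ball argument handles non-separable sequences, with no need to embed the data in a larger space.

**Theorem 2** *Let $(\bar x^1,y^1),\dots,(\bar x^T,y^T)$ be any sequence of examples and let $R=\max_t\|\bar x^t\|$. Fix $\gamma>0$ and a matrix $\mathbf M^*$ with $\|\mathbf M^*\|=1$. Let $\gamma^t$ be the margin of $\mathbf M^*$ on example $t$, and put $d^t=\max\{0,\gamma-\gamma^t\}$ and $D=(\sum_t(d^t)^2)^{1/2}$. Then the number of updates made by each algorithm of Figure 1 is at most*

$$\frac{(\sqrt2\,R+D)^2}{\gamma^2}.$$

This implies the bound $2(R+D)^2/\gamma^2$ in Theorem 4 of Crammer and Singer. For the two-row multiclass Perceptron, the sharper form appears in Beygelzimer, Orabona, and Zhang (2017). The proof is in Appendix A.

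### 3.2 The Relation to Earlier Proofs

Let $\mathbf Z$ be the full step, whose rows are $\tau_r\bar x$. Crammer and Singer prove three estimates for it:

$$\mathbf M^*\cdot\mathbf Z\ge\gamma,\qquad \mathbf M\cdot\mathbf Z\le0,\qquad \|\mathbf Z\|^2\le2R^2. \tag{3}$$

The first two require rearranging sums over the coefficients, and the third uses a separate lemma. Two inductions then give $m^2\gamma^2\le\|\mathbf M\|^2\le2mR^2$ after $m$ updates.

The simplest published proof we know that covers the whole family is that of Dror and Reichart (2016, Theorem 1), read with the matrices $\mathbf Z^{(r)}$ as its feature differences. It obtains the third estimate more directly but keeps the same structure. Table 1 lists what each proof needs.

| | Crammer and Singer | Dror and Reichart | Section 3.1 |
|---|---|---|---|
| Quantities followed over time | 2 | 2 | 1 |
| Estimates involving the coefficients | 3 | 3 | 0 |
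| Standard facts used | Hölder, Cauchy–Schwarz | Jensen, Cauchy–Schwarz | A ball is convex |
| Final inequality in $m$ | Quadratic | Quadratic | Linear |

*Table 1: The steps in three proofs of Theorem 1.*

One could also establish Equation (3) and then run Ridgway's binary argument on the steps $\mathbf Z$. That route is the nearest to ours, and our saving over it is modest: we never estimate $\mathbf Z$, and we pass only the conclusion through the average. When $k=2$ there is nothing to average and our proof is Ridgway's, so we claim no simplification of the binary theorem. The gain is in the multiclass theorem, which now needs only one observation beyond the binary calculation.

## 4. Margin Analysis of MIRA

MIRA selects its coefficients by optimization. With margin parameter $\beta\ge0$, it replaces $\mathbf M$ on every round by $\mathbf M+\mathbf Z$, where $\mathbf Z$ has rows $\tau_r\bar x$ and $\bar\tau$ minimizes

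$$Q(\bar\tau)=\|\mathbf M+\mathbf Z\|^2-\|\mathbf M\|^2-2\beta\tau_y$$

subject to $\tau_y\le1$, $\tau_r\le0$ for $r\ne y$, and $\sum_r\tau_r=0$. The basic algorithm has $\beta=0$, and the aggressive version has $\beta>0$.

The initial matrix $\mathbf M^1$ needs some care. Crammer and Singer's pseudo-code starts from a nonzero matrix, whereas their analysis sums from the zero matrix. No bound can hold uniformly over all starting points. To see this, take $k=2$ and $n=1$, repeat the example $(1,1)$, and start with prototypes $-c$ and $c$ for a positive integer $c$. Each prototype moves by at most one per round, so the first $c$ rounds have margin at most $-2$, although $R=1$ and $\gamma=\sqrt2$. We therefore keep $\mathbf M^1$ in the statements.

**Theorem 3** *Assume the hypotheses of Theorem 1 on the examples, and let $0<\beta\le2R^2$. Then the number of mistakes made by aggressive MIRA is at most*

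$$2R^2\left\|\frac{\mathbf M^1}{\beta}-\frac{\mathbf M^*}{\gamma}\right\|^2.$$

For $\mathbf M^1=0$ this equals $2R^2/\gamma^2$. It implies the bound $4R^4/(\beta\gamma^2)$ of Crammer and Singer's Corollary 10 for that start, and is smaller whenever $\beta<2R^2$. The proof compares the optimal step with a two-row step, a device taken from the primal-dual analysis of Shalev-Shwartz and Singer (2007).

**Theorem 4** *Assume the hypotheses of Theorem 1 on the examples, and let $0<b\le2R^2$. Then basic MIRA has margin at most $-b$ on no more than $4R^2\|\mathbf M^1\|/(b\gamma)$ rounds.*

Whenever $\|\mathbf M^1\|\le R^2/\gamma$, this gives the bound $4R^4/(b\gamma^2)$ of their Theorem 9. Both proofs are in Appendix A.

## 5. Summary

We proved the mistake bound for all additive ultraconservative algorithms from one inequality for two-row updates and the convexity of a ball. The proof also explains why the algorithms share a bound: the entire simplex of permitted updates lies inside the next ball. The same argument covers non-separable data, and two-row comparisons give short analyses of MIRA. We did not treat the multiplicative or ROMMA-based families.

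## Appendix A. Technical Proofs

**Proof of Theorem 2:** Let $I$ be the set of update rounds, let $m=|I|$, and put $G=\sum_{t\in I}(\gamma-d^t)$. Take $\mathbf U=\lambda\mathbf M^*$ with $\lambda\ge0$.

On round $t\in I$ we have $\mathbf U\cdot\mathbf Z^{(r)}\ge\lambda(\gamma-d^t)$ for every $r\in E$. The left side of Equation (2) is therefore at most $2R^2-2\lambda(\gamma-d^t)$. By convexity of the ball, the same bound holds for the actual update. Summing over $I$ gives

$$0\le\lambda^2+2mR^2-2\lambda G.$$

If $G>0$, the choice $\lambda=G$ yields $G\le R\sqrt{2m}$. This inequality is trivial if $G\le0$. The Cauchy–Schwarz inequality gives $\sum_{t\in I}d^t\le D\sqrt m$, and hence

$$m\gamma=G+\sum_{t\in I}d^t\le(\sqrt2\,R+D)\sqrt m,$$

which is the claimed bound. ∎

For the remaining proofs, note that a feasible step of MIRA is $\mathbf Z=\sum_{r\ne y}(-\tau_r)\mathbf Z^{(r)}$, with nonnegative weights that sum to $\tau_y$. Consequently,

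$$\mathbf M^*\cdot\mathbf Z\ge\gamma\tau_y\ge0. \tag{4}$$

**Proof of Theorem 3:** Put $\mathbf U=(\beta/\gamma)\mathbf M^*$. By Equation (4), the chosen step satisfies

$$\|\mathbf M+\mathbf Z-\mathbf U\|^2-\|\mathbf M-\mathbf U\|^2=\|\mathbf M+\mathbf Z\|^2-\|\mathbf M\|^2-2\,\mathbf U\cdot\mathbf Z\le Q(\bar\tau).$$

The zero step is feasible, so $Q(\bar\tau)\le0$ on every round. On a mistake, pick $r\in E$ and set $s=\beta/(2R^2)\le1$. The step $s\mathbf Z^{(r)}$ is feasible and $\mathbf M\cdot\mathbf Z^{(r)}\le0$, so

$$Q(\bar\tau)\le2s^2R^2-2\beta s=-\frac{\beta^2}{2R^2}.$$

Thus the squared distance to $\mathbf U$ never increases, and it drops by at least $\beta^2/(2R^2)$ at each mistake. The number of mistakes is therefore at most $2R^2\|\mathbf M^1-\mathbf U\|^2/\beta^2$. ∎

**Proof of Theorem 4:** The zero step is feasible, so $\|\mathbf M\|$ never increases. Let $\mathbf M^{T+1}$ be the final matrix. Summing Equation (4) over all rounds gives

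$$\gamma\sum_t\tau^t_{y^t}\le\mathbf M^*\cdot(\mathbf M^{T+1}-\mathbf M^1)\le2\|\mathbf M^1\|.$$

It remains to show that $\tau_y\ge b/(2R^2)$ whenever $\mathbf M\cdot\mathbf Z^{(r)}\le-b$ for some $r\ne y$. This is Crammer and Singer's Lemma 8, which we reprove. It is clear if $\tau_y=1$. Otherwise, adding a small positive multiple of $\mathbf Z^{(r)}$ keeps the step feasible, so optimality gives

$$0\le(\mathbf M+\mathbf Z)\cdot\mathbf Z^{(r)}\le-b+(\tau_y-\tau_r)\|\bar x\|^2\le-b+2R^2\tau_y,$$

where the last inequality uses $0\le-\tau_r\le\tau_y$. ∎
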